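# On what the radius determines in elliptical multivariate regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The threshold for estimating a spectral measure is often chosen by inspecting the Euclidean radii of the data. This paper studies how much the tail of the radius says about the directions of a centered non-singular elliptical vector in $\mathbb R^d$, with no assumption on its generating variable. Suppose that the largest eigenvalue of the dispersion matrix has multiplicity $m\ge d/2$, as it always does in the plane. Then regular variation of the radius implies multivariate regular variation, and a relative remainder $O(x^{-\beta})$ in its tail gives a remainder $O(x^{-2\beta/(d-m+2)})$ for the directions, in total variation. The bound $d/2$ is sharp, and so is the exponent when $m<d$. For an arbitrary dispersion matrix and almost every tail index, a power rate for the radius gives the rate $(\log x)^{-p}$ for every $p<1$. In every dimension $d\ge3$ this statement fails for $p>1$, even for a radius with an exactly Pareto tail. For almost every matrix and index, a polygon inequality in the eigenvalues decides whether a power rate or only a logarithmic rate is guaranteed. The proofs locate the complex zeros of the normalizing constant of the spectral density.

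**Keywords:** multivariate regular variation, second order behavior, spectral measure, elliptical distribution, threshold selection, Tauberian theorem

## 1. Introduction

Statistical work on multivariate extremes, in finance or hydrology for instance, commonly keeps the observations whose radius exceeds a threshold and treats their directions as a sample from the spectral measure. The threshold is often read from a Hill plot of the radii. For a general distribution the radii say nothing about the directions, and joint diagnostics have therefore been developed (cf. Wan and Davis, 2019). Elliptical distributions look like an exception, because one generating variable drives both the radial and the directional approximation.

The known results support this view. A regularly varying generating variable yields multivariate regular variation (Hult and Lindskog, 2002; see Hashorva, 2010, for the norm). A second order condition on it yields one for the tail dependence function (Klüppelberg *et al.*, 2007). Kim (2024) imposed the condition of Hall (1982) on the generating variable, and found that the radial and directional errors have the same order and share a coefficient. From this he obtained the bias of the likelihood score. However, all these results start from the generating variable, whereas the Hill plot shows the radius.

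This paper starts from the radius. Let $m$ be the multiplicity of the largest eigenvalue of the dispersion matrix. For centered non-singular elliptical vectors in $\mathbb R^d$, we prove the following.

- Regular variation of the radius forces multivariate regular variation, for all matrices with a given $m$, exactly when $m\ge d/2$ (Theorem 1). In that case we find the sharp rate of transfer, and the exact condition under which a radial expansion implies Kim's directional one (Theorem 2 and Corollary 1).
- For every matrix and almost every tail index, a power rate for the radius forces the directional rate $(\log x)^{-p}$ for all $p<1$ (Theorem 3). The exponent 1 is optimal in each dimension $d\ge3$ (Theorem 4).
- For $d\ge3$ and almost every matrix and index, a power rate is guaranteed if and only if $d$ explicit numbers cannot be the side lengths of a polygon (Theorem 4). Thus, on a set of parameters of positive measure, the radius can have an exactly Pareto tail while the directional bias is not bounded by any negative power of the threshold.

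The radius is the product of the generating variable and an independent bounded factor. The closest earlier work is that of Jacobsen *et al.* (2009), continued by Damek *et al.* (2014). They showed that such a factor can be cancelled from a regularly varying product exactly when its Mellin transform has no zero on the relevant vertical line, and that a zero produces a log-periodic counterexample. Their criterion does not locate the zeros and gives no rate. Here the Mellin transform is a constant multiple of the normalizing constant of the spectral density in Kim (2024), and our main work is to locate its zeros.

Several tools are classical. The passage from a zero-free region to a rate follows Tauberian remainder theory (cf. Ganelius, 1971; Chill and Seifert, 2016). Energy identities were used to exclude complex zeros by Hille (1922), and polygon inequalities were used for exponential sums by Moreno (1973). For $d=2$ the transform is essentially a Legendre function of its degree, whose zeros are well known. To our knowledge, the threshold $d/2$ and the rates above are new.

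Section 2 fixes the notation and prepares two analytic lemmas. Section 3 states and proves the results.

## 2. Preliminary

### 2.1. Elliptical multivariate regular variation

Let $d\ge2$ and
$$\mathbf X=V\Sigma^{1/2}\mathbf W,$$
where $\Sigma$ is symmetric and positive definite, $\mathbf W$ is uniform on the unit sphere $\mathbb S^{d-1}$, and $V>0$ is independent of $\mathbf W$. The law of $V$ is arbitrary. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$, and $m$ is the multiplicity of $\lambda_1$. In the proofs we rescale $V$ so that $\lambda_1=1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Put $R=|\mathbf X|$, $\mathbf S=\mathbf X/R$ and $\Lambda_t=\mathrm P(\mathbf S\in\cdot\mid R>1/t)$. The vector $\mathbf X$ is multivariate regularly varying with index $\alpha>0$ if $\mathrm P(R>x)$ varies regularly with exponent $-\alpha$ and $\Lambda_t$ converges weakly as $t\to0$.

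Let $q(s)=\frac12\log(s'\Sigma^{-1}s)$, which is bounded and nonnegative on $\mathbb S^{d-1}$. Then $R=Ve^{-q(\mathbf S)}$, and $V$ is independent of $\mathbf S$. For a bounded real function $f$, define the entire functions
$$M_f(z)=\mathrm E\{f(\mathbf S)e^{-zq(\mathbf S)}\},\qquad M(z)=M_1(z)=\mathrm E|\Sigma^{1/2}\mathbf W|^z .$$
The normalizing constant $C(\Sigma,\alpha)$ of Kim (2024) equals $(\det\Sigma)^{1/2}M(\alpha)$. Given $\alpha$, define probability measures $\Lambda_{(\gamma)}$ and $\Lambda=\Lambda_{(0)}$ by
$$\int f\,d\Lambda_{(\gamma)}=\frac{M_f(\alpha+\gamma)}{M(\alpha+\gamma)}.$$
If the tail of $V$ varies regularly with exponent $-\alpha$, then $\mathbf X$ is multivariate regularly varying with spectral measure $\Lambda$ (Hult and Lindskog, 2002).

Write $\|\cdot\|$ for the total variation norm. Kim (2024, Theorem 2) assumes that $\mathrm P(V>x)=a_1x^{-\alpha}\{1+a_2x^{-\gamma}+o(x^{-\gamma})\}$. He shows that $\mathrm P(R>x)$ has an expansion of the same form, with constants $c_1,c_2$, and that
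$$\|\Lambda_t-\Lambda-t^\gamma\Gamma\|=o(t^\gamma),\qquad \Gamma=c_2(\Lambda_{(\gamma)}-\Lambda). \tag{2.1}$$

Our second order hypothesis concerns the radius only:
$$\mathrm P(R>x)=c_1x^{-\alpha}\{1+c_2x^{-\gamma}+O(x^{-\beta})\}\quad\text{as }x\to\infty, \tag{2.2}$$
where $\alpha,c_1>0$, $c_2\in\mathbb R$ and $0<\gamma<\beta$. The corresponding directional remainder is
$$\Delta_t=\Lambda_t-\Lambda-\frac{t^\gamma\,\Gamma}{1+c_2t^\gamma}=\Lambda_t-\frac{\Lambda+c_2t^\gamma\Lambda_{(\gamma)}}{1+c_2t^\gamma}.$$
We call the radius *Pareto at a power rate* if (2.2) holds with $c_2=0$ for some $\beta>0$. We call it *exactly Pareto* if $\mathrm P(R>x)=c_1x^{-\alpha}$ for all large $x$.

Throughout, $u=\log(1/t)$. Set
$$g(u)=e^{\alpha u}\mathrm P(V>e^u),\qquad h_f(u)=e^{\alpha u}\mathrm E\{f(\mathbf S)\mathrm I(R>e^u)\},\qquad h=h_1 .$$
Conditioning on $\mathbf S$ gives
$$h_f(u)=M(\alpha)\int f\,g(u+q)\,d\Lambda,\qquad \int f\,d\Lambda_t=\frac{h_f(u)}{h(u)}. \tag{2.3}$$
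Thus $h_f=g*\nu_f$, where $\nu_f$ is a compactly supported measure with transform $\tilde\nu_f(\zeta):=\int e^{\zeta y}\nu_f(dy)=M_f(\alpha+\zeta)$. Also $g(u)\le Ch(u-\max q)$.

To construct examples we prescribe $g$. Any bounded positive $C^1$ function with $g'\le\alpha g$ on a right half-line arises from some $V$ for all large $u$, because $e^{-\alpha u}g(u)$ then decreases to zero.

### 2.2. The normalizing constant at high frequency

Assume in the rest of this section that $m<d$. Let $m^*$ be the largest multiplicity of any eigenvalue, and put $\kappa=(d-m^*)/2>0$. To each distinct eigenvalue $\lambda$ of multiplicity $m^*$, attach the weight
$$w_\lambda(\sigma)=\lambda^{\sigma/2}\prod_{k:\lambda_k\ne\lambda}\Big|1-\frac{\lambda_k}{\lambda}\Big|^{-1/2}. \tag{2.4}$$
We call $\sigma$ *dominated* if one weight exceeds the sum of the others. We call it *balanced* if each weight is less than the sum of the others, that is, if the weights are the sides of a nondegenerate plane polygon. Neither notion depends on the scale of $\Sigma$. All but finitely many $\sigma$ are of one of these types, since a nonzero real exponential sum has finitely many real zeros.

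**Lemma 1.** *Let $f$ be smooth and $z=\sigma+i\tau$. As $\tau\to+\infty$, uniformly for bounded $\sigma$,*
$$(-iz)^\kappa M_f(z)=F_f(z)+O(\tau^{-1/2}),\qquad F_f(z)=C_0\sum_\lambda f_\lambda\,e^{i\vartheta_\lambda}\,w_\lambda(0)\,\lambda^{z/2}.$$
*The sum is over the distinct eigenvalues of multiplicity $m^*$. Here $C_0>0$ depends only on $(d,m^*)$, $f_\lambda$ is the mean of $f$ over the unit sphere of the eigenspace, and*
$$\vartheta_\lambda=\tfrac{\pi}{4}\big(\#\{k:\lambda_k>\lambda\}-\#\{k:\lambda_k<\lambda\}\big).$$
*If all eigenvalues are simple, the error is $O(\tau^{-1})$.*

**Proof:** The function $M_f(z)$ is an oscillatory integral over $w\in\mathbb S^{d-1}$, with frequency $\tau$ and phase $\frac12\log w'\Sigma w$. The critical set is the union of the unit spheres of the eigenspaces. On the sphere belonging to $\lambda$, the amplitude is $f(w)\lambda^{\sigma/2}$, and the normal Hessian has the nonzero eigenvalues $\lambda_k/\lambda-1$ with $\lambda_k\ne\lambda$.

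By stationary phase (Hörmander, 1990, Section 7.7), a sphere of codimension $j$ contributes a leading term of order $\tau^{-j/2}$, with error $O(\tau^{-j/2-1})$. The leading terms with $j=2\kappa$ sum to $\tau^{-\kappa}F_f(z)$, and any other sphere has $j\ge2\kappa+1$. Finally, $(-iz)^\kappa=\tau^\kappa\{1+O(1/\tau)\}$. □

We write $F=F_1$. Lemma 1 shows that $M(\alpha+i\tau)\to0$ as $|\tau|\to\infty$. Since $|\cos|\ge\cos^2$, it follows that
$$\int|\cos(\tau q+\theta)|\,d\Lambda\ge\tfrac13\quad\text{for all large }\tau\text{ and all real }\theta. \tag{2.5}$$

### 2.3. Inversion in a zero-free strip

Fix a smooth probability density $\phi$ supported in $[-1,1]$, and let $\phi_T(y)=T\phi(Ty)$ for $T\ge2$. Because $e^{-\alpha u}g(u)$ is nonincreasing,
$$e^{-2\alpha/T}\,(g*\phi_T)(u+1/T)\le g(u)\le e^{2\alpha/T}\,(g*\phi_T)(u-1/T). \tag{2.6}$$
The same holds for $h_f$ when $f\ge0$.

When $1/M$ grows at most polynomially on the line $\operatorname{Re}z=\alpha$, define $\psi_T$ and $\psi_{T,f}$ by Fourier inversion from
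$$\tilde\psi_T(\zeta)=\frac{\tilde\phi(\zeta/T)}{M(\alpha+\zeta)},\qquad \tilde\psi_{T,f}(\zeta)=\tilde\psi_T(\zeta)M_f(\alpha+\zeta),\qquad \zeta\in i\mathbb R. \tag{2.7}$$
Whenever the integrals converge absolutely, (2.3) gives
$$h*\psi_T=g*\phi_T,\qquad h*\psi_{T,f}=h_f*\phi_T. \tag{2.8}$$

**Lemma 2.** *Let $\mathcal I$ be an open interval of dominated points that contains $\alpha>0$. Suppose that $M(z)\ne0$ for $\operatorname{Re}z\in\mathcal I$.*

(i) *If the tail of $R$ varies regularly with exponent $-\alpha$, so does the tail of $V$.*

(ii) *If (2.2) holds and $\alpha+\beta\in\mathcal I$, then $\|\Delta_t\|=O(t^{\beta/(1+\kappa)})$, and $\int f\,d\Delta_t=O(t^\beta\log(1/t))$ for each smooth $f$.*

**Proof:** We first show that, for each $\sigma\in\mathcal I$,
$$\int e^{(\sigma-\alpha)y}|\psi_T(y)|\,dy\le CT^\kappa,\qquad \int e^{(\sigma-\alpha)y}|\psi_{T,f}(y)|\,dy\le C\log T. \tag{2.9}$$
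On closed substrips, $|F|$ is bounded below, so Lemma 1 gives $1/M(z)=O(1+|z|^\kappa)$. Since $\tilde\phi$ decreases rapidly in vertical strips, the inversion contour can be shifted. Hence (2.7) holds whenever $\alpha+\operatorname{Re}\zeta\in\mathcal I$.

For a function $H$ of $\tau$, let $\|H\|_A$ be the total variation of the measure whose Fourier transform is $H$. This norm is submultiplicative, and it satisfies the Carlson–Beurling inequality $\|H\|_A\le C(\|H\|_2\|H'\|_2)^{1/2}$. The integrals in (2.9) are the $A$-norms of the functions (2.7) along $z=\alpha+\zeta=\sigma+i\tau$.

Choose smooth $\chi_k$, supported where $\tau\asymp2^k$, with $\chi_k'=O(2^{-k})$ and $\sum_k\chi_k^2=1$ for large $\tau$. Bounded $\tau$ contribute $O(1)$, and negative $\tau$ are handled by conjugation. By Lemma 1 and Cauchy's estimate,
$$\frac1M=(-iz)^\kappa\Big(\frac1F+\varrho\Big),\qquad \varrho,\ \varrho'=O(\tau^{-1/2}).$$
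Expanding about the dominant term of $F$ in a geometric series shows that $\|1/F\|_A<\infty$. The Carlson–Beurling inequality gives $\|\chi_k\|_A+\|\chi_k\varrho\|_A\le C$ and
$$\|\chi_k\,(-iz)^\kappa\,\tilde\phi(\zeta/T)\|_A\le C\,2^{k\kappa}(1+2^k/T)^{-\kappa-1}.$$
Summation over $k$ proves the first bound in (2.9). For the second, write $M_f/M=F_f/F+\varrho$, with the same estimates on $\varrho$. The factor $(-iz)^\kappa$ is now absent, and $\sum_k(1+2^k/T)^{-1}\le C\log T$.

(i) We have $h(u-y)/h(u)\to1$ for each $y$. Potter's bounds (Bingham *et al.*, 1987, Theorem 1.5.6) and the boundedness of $h$ on left half-lines give $h(u-y)\le Ch(u)e^{\varepsilon|y|}$, for any $\varepsilon>0$, all large $u$ and all $y$. By (2.8), (2.9) and dominated convergence, $(g*\phi_T)(u)/h(u)\to1/M(\alpha)$. Using (2.6) and letting $T\to\infty$, we obtain $g\sim h/M(\alpha)$.

(ii) The bound $|h(u)-c_1-c_1c_2e^{-\gamma u}|\le Ce^{-\beta u}$ holds on the whole real line. Put
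$$g_0(u)=\frac{c_1}{M(\alpha)}+\frac{c_1c_2\,e^{-\gamma u}}{M(\alpha+\gamma)}. \tag{2.10}$$
Since $\tilde\phi(\gamma/T)=1+O(1/T)$, relations (2.6)–(2.9) give, for $u\ge0$,
$$g(u)=g_0(u)+O(T^{-1}+T^\kappa e^{-\beta u}).$$
Take $T=e^{\beta u/(1+\kappa)}$ and insert the result in (2.3). The term $g_0$ contributes the measure $c_1(\Lambda+c_2t^\gamma\Lambda_{(\gamma)})$, so division by $h(u)$ proves the first claim.

For the second claim, add a constant to make $f\ge0$. The same argument gives
$$h_f(u)=c_1\int f\,d(\Lambda+c_2t^\gamma\Lambda_{(\gamma)})+O(T^{-1}+e^{-\beta u}\log T),$$
and we take $T=e^{\beta u}$. □

## 3. Main results

### 3.1. The first order property

**Theorem 1.**

(i) *If $m\ge d/2$, then $M$ has no zero with $\operatorname{Re}z>0$. Consequently, $\mathbf X$ is multivariate regularly varying with index $\alpha>0$ if and only if the tail of $R$ varies regularly with exponent $-\alpha$.*

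(ii) *Let $1\le m<d/2$ and $\alpha>0$. There exist $\Sigma$, whose largest eigenvalue has multiplicity $m$, and $V$ such that the radius is exactly Pareto with index $\alpha$, but $\Lambda_t$ has no weak limit.*

**Proof:** (i) The case $m=d$ is trivial, so let $m<d$. We deform the identity matrix into $\Sigma$ and show that an indefinite quadratic form stays positive along the way.

Fix $z$ with $\operatorname{Re}z>0$. Put $\zeta=z/2-1$, $\delta_j=1-\lambda_j$ and $H=\sum_j\delta_jW_j^2$. For $0\le r\le1$, define
$$\lambda_j(r)=1-r\delta_j,\qquad v_j(r)=r^{d/2}\,\mathrm E\{W_j^2(1-rH)^\zeta\}.$$
By symmetry, $v_1=\dots=v_m$. On the sphere, $\nabla W_j^2\cdot\nabla H=4W_j^2(\delta_j-H)$, and the Laplacian of $W_j^2$ is $2-2dW_j^2$. Green's formula therefore gives, for smooth $k$,
$$\mathrm E\{W_j^2(\delta_j-H)k'(H)\}=\tfrac12\,\mathrm E\{(dW_j^2-1)k(H)\}.$$
For $k(H)=(1-rH)^\zeta$ we have $(\delta_j-H)k'=-r\zeta\delta_jk-r\lambda_j(r)\,\partial_rk$. Substituting this and using $\sum_jW_j^2=1$, we obtain
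$$r\lambda_j(r)\,v_j'=-r\delta_j\Big(\zeta+\frac d2\Big)v_j+\frac12\sum_{l=1}^dv_l. \tag{3.1}$$

Now set
$$J=m|v_1|^2-\sum_{j>m}\lambda_j(r)|v_j|^2,\qquad K=\sum_{j>m}r\delta_j|v_j|^2 .$$
Equation (3.1) implies
$$r\{\lambda_j(r)|v_j|^2\}'=-(\operatorname{Re}z+d-1)\,r\delta_j|v_j|^2+\operatorname{Re}\Big(\bar v_j\sum_lv_l\Big).$$
Adding these identities for $j\le m$ and subtracting those for $j>m$, we find
$$rJ'=(\operatorname{Re}z+d-1)K+m^2|v_1|^2-\Big|\sum_{j>m}v_j\Big|^2 .$$
Since $d-m\le m$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{j>m}v_j\Big|^2\le m\sum_{j>m}|v_j|^2=m\Big(\sum_{j>m}\lambda_j(r)|v_j|^2+K\Big).$$
Hence
$$rJ'\ge mJ+(\operatorname{Re}z+d-m-1)K .$$
The coefficient of $K$ is positive, and $K>0$ for small $r>0$. So $r^{-m}J$ is nondecreasing, and strictly increasing near 0. As $r^{-m}J=O(r^{d-m})\to0$, we conclude that $J(1)>0$.

At $r=1$ we have $M(z)=mv_1+\sum_{j>m}\lambda_jv_j$, and
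$$\Big|\sum_{j>m}\lambda_jv_j\Big|^2\le m\sum_{j>m}\lambda_j|v_j|^2<m^2|v_1|^2 .$$
Thus $M(z)\ne0$.

Moreover, $m^*=m$ and every $\sigma>0$ is dominated. Indeed, there is a single weight unless $\Sigma$ has just two eigenvalues $1>\lambda$, each of multiplicity $m$, and then $w_\lambda(\sigma)/w_1(\sigma)=\lambda^{(\sigma+m)/2}<1$. Lemma 2(i), with $\mathcal I=(0,\infty)$, completes the proof of (i).

(ii) Let $\Sigma$ have eigenvalues $1$ and $\lambda=e^{-L}$, with multiplicities $m$ and $d-m$. Put $a=m/2$ and $b=(d-m)/2$, so that $b>a$. Let $\zeta=\alpha/2+iy$ with $y>0$. Euler's integral gives $M(2\zeta)={}_2F_1(-\zeta,b;a+b;1-\lambda)$. By the connection formula (Abramowitz and Stegun, 1964, 15.3.6),
$$
\begin{aligned}
\frac{M(2\zeta)}{\Gamma(a+b)}={}&\frac{\Gamma(a+\zeta)}{\Gamma(a)\Gamma(a+b+\zeta)}\,{}_2F_1(-\zeta,b;1-a-\zeta;\lambda)\\
&+\frac{\lambda^{a+\zeta}\,\Gamma(-a-\zeta)}{\Gamma(b)\Gamma(-\zeta)}\,{}_2F_1(a+b+\zeta,a;1+a+\zeta;\lambda),
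\end{aligned}
$$
where $\Gamma$ here denotes the gamma function.

Let $L,y\to\infty$. In the $k$-th term of either series, the ratio of the two Pochhammer symbols containing $\zeta$ has modulus at most $(1+C/y)^k$. Both series therefore tend to 1. By Stirling's formula, the first summand divided by the second equals
$$-\exp\{\xi-\xi_0+\varepsilon(L,y)\},\qquad \xi=(a+\alpha/2)L-(b-a)\log y+iyL,$$
where $\xi_0\in\mathbb C$ is a constant, and $\varepsilon$ is continuous and tends to 0.

Because $b>a$, the map $(L,y)\mapsto\xi$ is a homeomorphism of $(0,\infty)^2$ onto the upper half-plane. Both $L$ and $y$ tend to infinity when $\operatorname{Im}\xi\to\infty$ with $\operatorname{Re}\xi$ bounded. For a large integer $k$, the map $\xi\mapsto\xi_0+2\pi ik-\varepsilon$ thus sends the closed unit disc about $\xi_0+2\pi ik$ into itself. At a Brouwer fixed point the two summands cancel. Hence $M(\alpha+i\tau)=0$ for some $\lambda\in(0,1)$ and $\tau>0$.

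Following Jacobsen *et al.* (2009), take $g(u)=1+\varepsilon_0\cos\tau u$ with $\varepsilon_0>0$ small. By (2.3), $h$ is eventually constant, and $d\Lambda_t/d\Lambda=1+\varepsilon_0\cos\tau(u+q)$. These measures are periodic and nonconstant in $u$, so they do not converge. □

### 3.2. The second order property

**Theorem 2.** *Let $d/2\le m<d$.*

(i) *Under (2.2), as $t\to0$,*
$$\|\Delta_t\|=O\big(t^{2\beta/(d-m+2)}\big),\qquad \int f\,d\Delta_t=O\big(t^\beta\log(1/t)\big)\quad\text{for each smooth }f .$$

(ii) *For every such $\Sigma$ and all values of the constants in (2.2), some $V$ gives (2.2) together with*
$$\limsup_{t\to0}\,t^{-2\beta/(d-m+2)}\|\Delta_t\|>0 .$$

**Proof:** Part (i) is Lemma 2(ii) with $\mathcal I=(0,\infty)$ and $\kappa=(d-m)/2$. The hypotheses of that lemma were verified in the proof of Theorem 1.

For (ii), take a smooth compactly supported $\chi$ that equals 1 on the range of $q$. Choose points $u_k\to\infty$ so far apart that the functions $\chi(\cdot-u_k)$ have disjoint supports, and put $T_k=e^{\beta u_k/(1+\kappa)}$. With $g_0$ as in (2.10), let
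$$g=g_0+b,\qquad b(u)=\varepsilon\sum_kT_k^{-1}\chi(u-u_k)\cos T_k(u-u_k).$$
For small $\varepsilon>0$, eventually $g>0$ and $g'\le\alpha g$.

Lemma 1 gives $|M(\alpha+i\tau)|\le C(1+|\tau|)^{-\kappa}$. Writing $\chi$ as a Fourier integral, we deduce that
$$\int\chi(y+q)e^{iT(y+q)}\,d\Lambda=O(T^{-\kappa})$$
uniformly in $y$. This integral vanishes outside a bounded set of $y$. Hence $\int b(u+q)\,d\Lambda=O(e^{-\beta u})$, and (2.2) follows from (2.3).

On the other hand, (2.5) gives $\int|b(u_k+q)|\,d\Lambda\ge\varepsilon/(3T_k)$ for large $k$. By (2.3), $\|\Delta_t\|\ge c/T_k-Ct^\beta$ at $t=e^{-u_k}$, which proves (ii). □

Since $\|\Lambda_t-\Lambda-t^\gamma\Gamma-\Delta_t\|=O(t^{2\gamma})$, we obtain the exact extent to which Kim's expansion can be read from the radius.

**Corollary 1.** *Let $d/2\le m<d$. Condition (2.2) implies (2.1) for every $V$ if and only if $\beta>\gamma(d-m+2)/2$. For a non-spherical vector in the plane, this condition is $\beta>3\gamma/2$.*

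### 3.3. General dispersion matrices

Without a restriction on $m$, zeros of $M$ can approach the line $\operatorname{Re}z=\alpha$. A logarithmic rate nevertheless survives.

**Theorem 3.** *For every $\Sigma$, Lebesgue almost every $\alpha>0$ has the following property. If the radius is Pareto at a power rate with index $\alpha$, then*
$$\|\Lambda_t-\Lambda\|=O\big(\{\log(1/t)\}^{-p}\big)\quad\text{for every }p<1 .$$

**Proof:** We may assume $m<d$, since otherwise $\Lambda_t=\Lambda$. Let $Z$ be the zero set of $M$. We claim that each vertical strip of finite width admits constants $K$ and $c$ with the following properties. For $z$ in the strip, the disc of radius 2 about $z$ contains at most $K$ zeros, counted with multiplicity, and
$$|M(z)|\ge c\,(1+|z|)^{-\kappa}\min\{1,\operatorname{dist}(z,Z)\}^K. \tag{3.2}$$

To see this, take any sequence $z_k$ in the strip and put $H_k(\zeta)=(1+|z_k|)^\kappa M(z_k+\zeta)$. A subsequence converges locally uniformly to an entire function that is not identically zero. This is clear for bounded $z_k$, and otherwise follows from Lemma 1. Hurwitz's theorem bounds the number of zeros along the subsequence, which proves that $K$ exists.

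Next choose a circle about 0, with radius in $(1,2)$, on which the limit does not vanish. Divide $H_k$ by $\prod_j(\zeta-\zeta_j)$, where the $\zeta_j$ are its zeros inside the circle. The minimum principle gives $|H_k(0)|\ge c\prod_j|\zeta_j|$ far along the subsequence. As the sequence was arbitrary, (3.2) follows.

By the claim, $\sum|z|^{-1-\varepsilon}$ converges over the zeros in any such strip, for every $\varepsilon>0$. The Borel–Cantelli lemma then shows that, for almost every $\alpha$ and every $\varepsilon>0$,
$$\operatorname{dist}(\alpha+i\tau,Z)\ge c\,(1+|\tau|)^{-1-\varepsilon}\quad\text{for all }\tau\in\mathbb R .$$
Fix such an $\alpha$ and $0<p<1$, and choose $\varepsilon$ with $p(1+\varepsilon)<1$. Apply (3.2) and Cauchy's estimate on discs of half this radius. With $A=\kappa+K(1+\varepsilon)$, we obtain
$$|\partial_\tau^j\{1/M(\alpha+i\tau)\}|\le C_j(1+|\tau|)^{A+j(1+\varepsilon)},\qquad j\ge0 .$$
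Integration by parts in the inversion of (2.7) now gives
$$|\psi_T(y)|\le C_jT^{A+1}\big(T^{1+\varepsilon}/|y|\big)^j,\qquad j\ge0 .$$

Take $T=u^p$ and $j$ large. The function $h-c_1$ is bounded and decays exponentially at $+\infty$. Splitting the convolution at $|y|=u/2$ therefore gives
$$\{(h-c_1)*\psi_T\}(u\pm1/T)=O(1/u).$$
By (2.6) and (2.8), $g(u)=c_1/M(\alpha)+O(u^{-p})$. The theorem follows from (2.3). □

For the lower bounds, suppose that the eigenvalues are simple. Write $w_j,\vartheta_j$ for $w_{\lambda_j},\vartheta_{\lambda_j}$, and put $\ell_j=\frac12\log\lambda_j$. Let $f_0(s)$ be the squared coordinate of $s$ along the leading eigenvector.

We call $(\Sigma,\alpha)$ *$p$-slow* if there is a $V$ with regularly varying tail for which the radius is exactly Pareto with index $\alpha$, and yet
$$\limsup_{t\to0}\,\{\log(1/t)\}^{p}\|\Lambda_t-\Lambda\|=\limsup_{t\to0}\,\{\log(1/t)\}^{p(d+1)/2}\Big|\int f_0\,d(\Lambda_t-\Lambda)\Big|=\infty. \tag{3.3}$$

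We call $\omega\in\mathbb R^n$ *Diophantine* if $\inf_{k\in\mathbb Z^n\setminus\{0\}}|k|^r|k'\omega|>0$ for every $r>n-1$. Almost every $\omega$ is Diophantine, by the Borel–Cantelli lemma.

**Lemma 3.** *Let $d\ge3$ and $\alpha>0$, and let the eigenvalues be simple. Suppose that $\ell=B\omega$, where $B$ is an integer $d\times n$ matrix, $n\ge2$, and $\omega$ is Diophantine. For $x\in(\mathbb R/2\pi\mathbb Z)^n$ and $\zeta\in\mathbb C$, put*
$$G(x,\zeta)=\sum_{j=1}^dw_j(\alpha)\exp\{i\vartheta_j+i(Bx)_j+\ell_j\zeta\}.$$
*Assume that, at some point $(x_0,0)$,*
$$G=0,\qquad \partial_\zeta G\ne0,\qquad \partial_xG:\mathbb R^n\to\mathbb C\ \text{ is onto}. \tag{3.4}$$
*Then $(\Sigma,\alpha)$ is $p$-slow for every $p>n-1$.*

**Proof:** We first find zeros of $M$ just to the right of the line $\operatorname{Re}z=\alpha$. Choose $n-1<r_0<r_1<r_2<r<p$. For large $T$, put $\eta=T^{-1/r_1}$ and $\delta=T^{-1/r_2}$, so that $\eta+1/T=o(\delta)$. By (3.4) and the implicit function theorem, there are points $x_\delta\to x_0$ with $G(x_\delta,\delta)=0$.

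Some $\tau\in[T,3T]$ brings $\tau\omega$ within $\eta$ of $x_\delta$. This follows by a standard Fourier argument (cf. Bourgain *et al.*, 1998). Take a smooth $b\ge0$ on the torus, with mean 1 and support in that ball, whose Fourier coefficients are $O((1+\eta|k|)^{-N})$ for every $N$. Since $|k'\omega|\ge c|k|^{-r_0}$ for $k\ne0$,
$$\frac1T\int b(\tau\omega)\,\phi(\tau/T-2)\,d\tau=1+O\big(\eta^{-n}(\eta^{-r_0}/T)^N\big).$$
For $N$ large the right side tends to 1, so the required $\tau$ exists.

We have $F(\alpha+i\tau+\zeta)=C_0G(\tau\omega,\zeta)$. On the circle $|\zeta-\delta|=\delta/2$, with $z=\alpha+i\tau+\zeta$, Lemma 1 and (3.4) give
$$C_0^{-1}(-iz)^\kappa M(z)-G(x_\delta,\zeta)=O(\eta+1/T),\qquad |G(x_\delta,\zeta)|\ge c\delta .$$
By Rouché's theorem, $M$ has a zero inside this circle. Letting $T\to\infty$, we obtain zeros $\alpha+\zeta_k$, where $\zeta_k=\delta_k+i\tau_k$, such that
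$$\tau_k\to\infty,\qquad 0<\delta_k\le\tau_k^{-1/r}.$$

Pass to a subsequence with $\tau_k\ge2^k$, $\tau_{k+1}\ge\tau_k^d$, and $\exp(-\delta_j\tau_k^{1/r})\le\tau_k^{-d}$ for $j<k$. For $u\ge0$ and small $\varepsilon>0$, define
$$g(u)=1+\varepsilon\sum_kk^{-2}\tau_k^{-1}\operatorname{Re}e^{-\zeta_ku}.$$
Then $|g-1|+|g'|\le C\varepsilon$ and $g(u)\to1$. So $g$ arises from a $V$ with regularly varying tail. Since $M(\alpha+\zeta_k)=0$, relation (2.3) shows that $h$ is eventually constant and that $d\Lambda_t/d\Lambda=g(u+q)$.

Let $u\in[\tau_k^{1/r},\tau_k^{1/r}+1]$. In the series for $g(u+q)$, the terms other than the $k$-th sum to $O(\tau_k^{-d})$, while $e^{-\delta_k(u+q)}\ge c$. By (2.5),
$$\|\Lambda_t-\Lambda\|\ge c\,k^{-2}\tau_k^{-1}$$
for large $k$.

The $k$-th term contributes
$$\varepsilon k^{-2}\tau_k^{-1}\operatorname{Re}\{e^{-\zeta_ku}M_{f_0}(\alpha+\zeta_k)\}/M(\alpha)$$
to $\int f_0\,d(\Lambda_t-\Lambda)$. As $F_{f_0}$ has a single term, $|M_{f_0}(\alpha+\zeta_k)|\asymp\tau_k^{-(d-1)/2}$. Choosing $u$ in the above interval to align the phase, we get
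$$\Big|\int f_0\,d(\Lambda_t-\Lambda)\Big|\ge c\,k^{-2}\tau_k^{-(d+1)/2}.$$
Since $r<p$ and $\tau_k\ge2^k$, these two bounds give (3.3). □

**Theorem 4.** *Let $d\ge3$.*

(i) *Let $\Sigma$ have simple eigenvalues. For all but countably many dominated $\alpha>0$, a radius that is Pareto at a power rate with index $\alpha$ implies $\|\Lambda_t-\Lambda\|=O(t^\delta)$ for some $\delta>0$.*

(ii) *For Lebesgue almost every $\Sigma$ and every balanced $\alpha>0$, the pair $(\Sigma,\alpha)$ is $p$-slow for every $p>d-2$. Each $\alpha>0$ is balanced for a nonempty open set of matrices.*

(iii) *There exist $\Sigma$ and a nonempty open interval of indices $\alpha$ for which $(\Sigma,\alpha)$ is $p$-slow for every $p>1$. Hence the exponent 1 in Theorem 3 cannot be increased.*

**Proof:** (i) Exclude the real parts of the zeros of $M$, which form a countable set. If $\alpha$ is dominated, Lemma 1 shows that a narrow strip about $\operatorname{Re}z=\alpha$ contains only finitely many zeros. A narrower strip then contains none. Decrease $\beta$ if necessary and apply Lemma 2(ii).

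(ii) For almost every $\Sigma$, the eigenvalues are simple and $\omega=(\ell_2,\dots,\ell_d)'$ is Diophantine. Take $n=d-1$ and $Bx=(0,x')'$. If $\alpha$ is balanced, there are complex numbers $e_j$, not all real multiples of one another, with $|e_j|=w_j(\alpha)$ and $\sum_je_j=0$.

We can also arrange that $\sum_j\ell_je_j\ne0$. Near the given polygon, the argument vectors of closed polygons with these side lengths form a manifold, whose tangent space is
$$\mathcal K=\Big\{y\in\mathbb R^d:\sum_jy_je_j=0\Big\}.$$
If $\sum_j\ell_je_j$ vanished throughout a neighborhood in this manifold, differentiation would show that $\mathcal K$ is invariant under $\operatorname{diag}(\ell)$. But $\mathcal K$ contains $(1,\dots,1)'$ and the $\ell_j$ are distinct. The Vandermonde determinant would then force $\mathcal K=\mathbb R^d$, which is impossible.

Rotate the polygon so that $\arg e_1=\vartheta_1$, and choose $x_0$ so that the $e_j$ are the terms of $G(x_0,0)$. Then (3.4) holds, because $e_2,\dots,e_d$ span $\mathbb C$ over $\mathbb R$. Lemma 3 gives the first assertion.

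For the second, take $\lambda_j=1-(j-1)\varepsilon$. As $\varepsilon\to0$, the weights become proportional to $\binom{d-1}{j-1}^{1/2}$. For even $d$, the largest of these numbers occurs twice. For odd $d$, it has two neighbors, each at least $2^{-1/2}$ times as large. Thus $\alpha$ is balanced for small $\varepsilon$, and this persists under small changes of $\Sigma$.

(iii) Start from a pair $(\Sigma,\alpha)$ as in (ii). By Kronecker's theorem, $\tau\omega\to x_0$ along some sequence. Hurwitz's theorem then gives a simple zero $z$ of $F$, with $\operatorname{Re}z>0$, at which the terms $e_j$ of $F$ are not collinear. Choose $j_0\ge2$ such that $e_{j_0}$ is not a real multiple of $F'(z)=\sum_j\ell_je_j$. A zero with these properties persists under small changes of $\ell$.

Replace $\ell$ by $a+\xi\mathbf 1_{j_0}$. Here $a$ is a rational vector close to $\ell$ with $a_1=0$, $\mathbf 1_{j_0}$ is the $j_0$-th unit vector, and $\xi$ is a small quadratic irrational. Let $N$ be a common denominator of the entries of $a$, and put
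$$B=(Na,\ \mathbf 1_{j_0}),\qquad \omega=(1/N,\ \xi)'.$$
This $\omega$ is Diophantine by Liouville's theorem.

For the perturbed zero $z$, take $\alpha=\operatorname{Re}z$ and $x_0=\omega\operatorname{Im}z$. The image of $\partial_xG$ contains both $i\sum_j\ell_je_j$ and $ie_{j_0}$, so (3.4) holds. By the implicit function theorem, it also holds for every nearby $\alpha$, at a nearby $x_0$. Lemma 3 with $n=2$ completes the proof. □

**Remark 1.** For $d=3$, Theorems 3 and 4 show that the critical power of the logarithm is exactly 1 for almost every balanced pair $(\Sigma,\alpha)$. For $d\ge4$, it is exactly 1 for the matrices in Theorem 4(iii) and almost every index in the corresponding interval. For almost every balanced pair with $d\ge4$, we have only located it between 1 and $d-2$.

**Remark 2.** The balanced case occurs at ordinary parameter values. For eigenvalues $5,4,3,2,1$ and $\alpha=4$, the weights (2.4) are approximately $127.6$, $104.5$, $40.5$, $6.5$ and $0.2$. Theorem 4(ii) therefore applies to almost every nearby matrix.

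To see the statistical effect, draw $N$ independent observations from the law constructed in Lemma 3. Choose $t=t_N$ so that the expected number of radii above $1/t$ is $N^a$, where $0<a<1$. The average of $\log(tR_i)$ over these observations estimates $1/\alpha$ without bias, given that there is at least one, and its error is $O_{\mathrm P}(N^{-a/2})$.

The average of $f_0(\mathbf S_i)$ over the same observations is within $O_{\mathrm P}(N^{-a/2})$ of $\int f_0\,d\Lambda_t$. This integral is Lipschitz in $\log t$, and consecutive values of $\log t_N$ differ by $O(1/N)$. By (3.3), along a subsequence the error in estimating $\int f_0\,d\Lambda$ exceeds $(\log N)^{-p(d+1)/2}$ with probability tending to one. No inspection of the radii can reveal this, since they have the same law as the radii of a spherical vector, for which $\Lambda_t$ does not depend on $t$.
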